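# Minimizing the Energy Distance by Transport Alone: Global Convergence of the Wasserstein Convex-Concave Procedure with Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods that minimize the Energy Distance (ED) are used in dimensions of several thousand, although this objective is not geodesically convex and has many spurious critical points. On $\mathbb R^d$ with $d\ge2$, the available guarantees stop at stationarity, assume bounds along the trajectory, or allow mass to jump. We prove convergence to the target, in every dimension, for a family of Wasserstein convex-concave procedures that contains gradient descent and the forward-backward scheme. For the standard Gaussian target $\gamma$, $K$ gradient steps of size $\tau\lesssim\sqrt d$ bring the objective below $3\,\mathrm{KL}(\mu_0|\gamma)/(\tau K)$. For a dense class of smooth targets, the rate $1/K$ holds on an entire sublevel set that depends only on the target. Moving the target along an explicit path then gives a deterministic scheme, without noise or reweighting, that converges to every target with finite second moment. Its rate is polynomial if the target is sub-Gaussian. The results hold in discrete time and have finite-particle versions.

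## 1 Introduction

Transporting particles so as to decrease a Maximum Mean Discrepancy (MMD) is a basic way to match a target distribution [2]. The negative distance kernel, whose MMD is the Energy Distance [19], has been particularly successful, both for generative modeling [11] and for computing support points [16]. Bonet, Aubin-Frankowski and Mroueh [4] recently introduced the Wasserstein Convex-Concave Procedure (WCCCP) for such objectives and proved almost stationarity of its iterates. Their results on convergence to the target are local, and assume either a gap in the critical values or a Polyak–Łojasiewicz (PL) inequality.

Whether transport alone reaches the target is the main theoretical question about these methods. For the ED the answer is known on the line, where the objective is geodesically convex [8]. For $d\ge2$, Rosenzweig, Slepčev and Wang [18] construct the gradient flow and show that its limit points are critical. They identify the limit with the target under a uniform-in-time density bound, which they leave open, and they disprove global PL inequalities. On the torus, Chizat, Colombo, Colombo and Fernández-Real [5] prove local convergence for Sobolev kernels of the same order. Their basin depends on a high Sobolev norm of the initial density and on its lower bound. Other approaches change the dynamics, by injecting noise [2], changing weights [10] or adding jumps [7]. For $d\ge2$, none of these works proves unconditional convergence of a pure transport method for the ED, even when the target is Gaussian.

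Our starting point is that an entropy can decrease along a flow that was not designed to decrease it, as in the flow interchange technique of [17]. Cozzi and Santambrogio [6] used this for the Sliced-Wasserstein flow with a Gaussian target. Lin and Rigollet [14] used it for $C^2$ kernels on closed manifolds with the uniform target. These two works are the closest to ours. Both concern continuous time, infinitely many particles and one special target.

We also borrow three other ideas. Working with the joint law of the particles comes from the analysis of Stein variational gradient descent in [3], and is related to saddle avoidance by random initialization [13]. Truncating a singular kernel at a small scale is standard for modulated energies [12]. Progressively less smoothed data were used to train MMD flows in [9].

**Contributions.** We show that a WCCCP step expands volume in the space of particle configurations, at a rate given by the objective (Proposition 2). The difference-of-convex (DC) structure makes the step injective and lets us discard the singular part of the Hessian. We deduce the following.

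- For the Gaussian target, the scheme converges globally, with universal constants and explicit dependence on the dimension (Theorem 1).
- For a dense class of targets there is an *energy gap*: below a level that depends only on the target, no initialization of finite entropy is trapped (Theorem 2).
- With continuation in the target, the scheme converges to **every** target in $\mathcal P_2(\mathbb R^d)$, including atomic and singular ones (Theorem 3). For a dense class of smooth targets, the error after $k$ steps with $N$ particles is $O(k^{-1}+N^{-1+1/d})$ (Theorem 4).

**Notation.** Throughout, $d\ge2$ and $\gamma=\mathcal N(0,I_d)$. Measures are identified with their densities. We set $\bar z=z/|z|$ and $\bar0=0$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an even function $h$ we write $h[\alpha,\alpha']=\iint h(x-y)\,\mathrm d\alpha(x)\mathrm d\alpha'(y)$ and $h[\alpha]=h[\alpha,\alpha]$. For $X=(x_1,\dots,x_N)$ we set $\mu_X=\frac1N\sum_i\delta_{x_i}$, and $\Omega$ denotes the set of configurations with distinct points. The constants $c,C$ are universal and $C_d$ depends only on $d$. They may change from line to line.

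## 2 Background

We recall the objective and the algorithm, and define the smooth targets used in the analysis.

**Energy distance.** Let $V_\mu(x)=\int|x-y|\,\mathrm d\mu(y)$, and let $\nabla V_\mu(x)$ denote its subgradient $\int\overline{x-y}\,\mathrm d\mu(y)$. Given a target $\nu\in\mathcal P_2(\mathbb R^d)$, the objective and its Wasserstein gradient are
$$
\mathcal F(\mu)=\mathcal F_\nu(\mu)=-\frac12\iint|x-y|\,\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y),\qquad v_\mu=\nabla V_\nu-\nabla V_\mu .
$$
Note that $|v_\mu|\le2$. With $G_r(z)=e^{-|z|^2/(2r^2)}$ and $c_0=\sqrt{2/\pi}$, we have
$$
|z|=c_0\int_0^\infty\big(1-G_r(z)\big)\,\mathrm dr,\qquad \mathcal F(\mu)=\frac{c_0}2\int_0^\infty G_r[\mu-\nu]\,\mathrm dr. \tag{1}
$$
Thus $\sqrt{\mathcal F}$ is a Hilbert norm of $\mu-\nu$. Convergence in this norm implies weak convergence [18]. Since $V_\nu-V_\mu$ is 2-Lipschitz, we also have $\mathcal F_\nu(\mu)\le W_1(\mu,\nu)$.

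**The Wasserstein Convex-Concave Procedure.** Let $\mathcal F=\mathcal F^+-\mathcal F^-$, where $T\mapsto\mathcal F^\pm(T_\#\mu)$ is convex on $L^2(\mu)$ for every $\mu$. WCCCP [4] sets $\mu_{k+1}=(T_{k+1})_\#\mu_k$, where
$$
T_{k+1}=\operatorname*{argmin}_{T\in L^2(\mu_k)}\ \mathcal F^+(T_\#\mu_k)-\langle\nabla_{W_2}\mathcal F^-(\mu_k),T-\mathrm{Id}\rangle_{L^2(\mu_k)} .
$$

**Regular targets.** For a smooth positive density $\nu=e^{-U}$, we write $\nabla U(x)=x+w(x)$.

**Definition 1.** Given $L\ge1$, the target $\nu$ is *$L$-regular* if
$$
L^{-1}\gamma\le\nu\le L\gamma,\qquad |w|^2\le L\gamma,\qquad\|\nabla w\|\le L\quad\text{on }\mathbb R^d,\qquad\text{and}\qquad\|w\|_{H^{d+1}}\le L .
$$

The Gaussian $\gamma$ is 1-regular. Any smooth positive density proportional to $\gamma$ outside a compact set is $L$-regular for some $L$. Regular targets are therefore dense in $\mathcal P_2(\mathbb R^d)$, and they may have any number of modes.

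## 3 Wasserstein CCCP for the Energy Distance

We first specify the DC decompositions and then state the estimate behind all the theorems. Proofs are given in Appendix B.

### 3.1 A Family of DC Decompositions

For $\theta\in[0,1]$ and $\tau>0$, let
$$
\begin{aligned}
\mathcal F^+(\mu)&=\int\Big(\frac{|x|^2}{2\tau}+\theta V_\nu\Big)\mathrm d\mu-\frac12\int V_\nu\,\mathrm d\nu,\\
\mathcal F^-(\mu)&=\frac12\int V_\mu\,\mathrm d\mu+\int\Big(\frac{|x|^2}{2\tau}-(1-\theta)V_\nu\Big)\mathrm d\mu .
\end{aligned}
$$
This is a DC decomposition of $\mathcal F$ whenever $\tau\|\nabla^2V_\nu\|\le1$. The WCCCP map $T$ at $\mu$ solves
$$
\boxed{\ T(x)+\theta\tau\nabla V_\nu(T(x))=x-(1-\theta)\tau\nabla V_\nu(x)+\tau\nabla V_\mu(x).\ } \tag{2}
$$
For $\theta=0$ this is Wasserstein gradient descent. For $\theta=1$ it is the ED decomposition of [4] with a quadratic term added to both parts, which is the forward-backward scheme of [15].

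For $2\le N<\infty$, we draw $X_0\sim\mu_0^{\otimes N}$ and set $X_{k+1}=\Phi(X_k)$, where $\Phi(X)=(T(x_i))_{i}$ and $T$ is computed at $\mu_X$. We write $\mu_k^N=\mu_{X_k}$. The case $N=\infty$ refers to the iterates $\mu_k^\infty=\mu_k$ started from $\mu_0$ itself. In that case, terms containing a negative power of $N$ are zero.

**Proposition 1.** *Let $\nu$ be $L$-regular and $\tau\le\sqrt d/(16L)$.*

1. *For every $\mu\in\mathcal P_2(\mathbb R^d)$, the map $T$ is injective, $|T-\mathrm{Id}|\le\tau|v_\mu|$, and*
$$
\mathcal F(T_\#\mu)\le\mathcal F(\mu)-\frac\tau2\int|v_\mu|^2\,\mathrm d\mu. \tag{3}
$$
2. *The map $\Phi$ is a $C^1$ diffeomorphism from $\Omega$ onto an open subset of $\Omega$.*
3. *If $\mu_0$ has a density, then for each $k$, $W_1(\mu_k^N,\mu_k)\to0$ almost surely as $N\to\infty$. This remains true if $\nu$ and $\tau$ follow a deterministic schedule.*

### 3.2 Volume Expansion

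The logarithmic expansion per particle of the measure $\nu^{\otimes N}$ under $\Phi$ is
$$
J(X)=\frac1N\log\frac{\nu^{\otimes N}(\Phi(X))\,\det\nabla\Phi(X)}{\nu^{\otimes N}(X)} .
$$
Let $p_k$ be the density of $X_k$, and let $\ell_k=\frac1N\log\frac{p_k}{\nu^{\otimes N}}(X_k)$. Then
$$
\ell_{k+1}=\ell_k-J(X_k),\qquad\mathbb E\,\ell_0=\mathrm{KL}(\mu_0|\nu),\qquad\mathbb P(\ell_k<-t)\le e^{-Nt}. \tag{4}
$$
The first identity is the change of variables formula. The last bound follows by integrating $p_k$ over $\{p_k<e^{-Nt}\nu^{\otimes N}\}$, and it gives $\mathbb E(\ell_k)_-\le1/N$. The total expansion along a trajectory is therefore bounded, and it remains to bound $J$ from below by $\mathcal F$.

To see why such a bound should hold, let $g(z)=1/|z|$. A formal computation along the gradient flow gives
$$
-\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t|\nu)=\mathcal F(\mu_t)+(d-1)\,g[\mu_t-\nu]+\int w\cdot v_{\mu_t}\,\mathrm d(\mu_t-\nu),
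$$
and $g$ is positive definite. The next result is a rigorous discrete version of this identity. Since $g$ is singular, we truncate it at a scale $\eta\in(0,\sqrt d]$ and set
$$
\phi(z)=c_0\int_\eta^\infty r^{-2}G_r(z)\,\mathrm dr,\qquad\beta=\frac L\eta\Big(1+\frac1{4\eta^2}\Big)^{-d/2}. \tag{5}
$$
The kernel $\phi$ is positive definite and satisfies $0\le\phi\le\min(g,1/\eta)$.

**Proposition 2 (Volume expansion).** *There is a universal $c_1\in(0,\frac14]$ with the following property. Let $\nu$ be $L$-regular, and let*
$$
0<\lambda\le\frac{\sqrt d}{16L},\qquad\frac\lambda N\le\eta\le\sqrt d,\qquad\tau\le c_1\lambda .
$$
*For each $X\in\Omega$, the measure $\mu=\mu_X$ splits into nonnegative parts $\mu=\alpha+\alpha'$ such that, with $\mathcal S=\phi[\alpha-\nu]+\alpha'(\mathbb R^d)/\lambda\ge0$,*
$$
\frac{J(X)}\tau\ge\mathcal F(\mu)+\frac d8\,\mathcal S+\int w\cdot v_\mu\,\mathrm d(\mu-\nu)-2L\lambda\int|v_\mu|^2\mathrm d\mu-7d\Big(\beta+\frac1{\eta N}\Big)-C\,\frac{\theta^2L^4\tau^2}\lambda . \tag{6}
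$$

The step size does not depend on $N$, and no separation between the particles is required.

## 4 Global Convergence

### 4.1 Gaussian Target

When $\nu=\gamma$ we have $w=0$, and (3) controls the gradient term in (6).

**Theorem 1.** *Let $\nu=\gamma$, $\mathrm{KL}(\mu_0|\gamma)<\infty$ and $\tau\le c_1\sqrt d/16$. Set $l_N=\min(d,\log N)$. For all $K\ge1$ and $2\le N\le\infty$,*
$$
\mathbb E\,\mathcal F(\mu_K^N)\le\frac{3\,\mathrm{KL}(\mu_0|\gamma)+d/N}{\tau K}+40\sqrt{d\,l_N}\;N^{-1+1/d}+C\,\frac{\theta^2\tau^2}{\sqrt d}.
$$
*For finite $N$, every local minimizer of $X\mapsto\mathcal F(\mu_X)$ has energy at most $40\sqrt{d\,l_N}\,N^{-1+1/d}$. Every configuration has energy at least $c\sqrt{d/l_N}\,N^{-1-1/d}$.*

In the high-dimensional regime $d\ge\log N$, all local minima are thus within a factor $C\log N$ of the global minimum.

The term $\mathrm{KL}/(\tau K)$ is optimal in the worst case. Indeed, take $\mu_0=\mathcal N(m,I_d)$ with $|m|=8\tau K\gg\sqrt d$. Points move by at most $2\tau$ per step, so $\mathcal F(\mu_K)\ge|m|/2-\sqrt{2d}$, whereas $\mathrm{KL}(\mu_0|\gamma)/(\tau K)=4|m|$.

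### 4.2 An Energy Gap for Regular Targets

For other targets, the term containing $w$ in (6) has no sign and is not small. We absorb its high frequencies into $\mathcal F+\mathcal S$ and its low frequencies into the gradient norm. No lower bound on $\mu$ is needed.

**Proposition 3.** *There is $c_d\in(0,\frac1{16}]$, depending only on $d$, with the following property. Let $\nu$ be $L$-regular, $\lambda=c_dL^{-d-4}$ and $\eta\le\lambda$. Let $\mu=\alpha+\alpha'\in\mathcal P_2(\mathbb R^d)$ be any splitting into nonnegative parts, and define $\mathcal S$ as in Proposition 2. If $\mathcal F(\mu)\le\lambda^2$, then*
$$
\Big|\int w\cdot v_\mu\,\mathrm d(\mu-\nu)\Big|\le\frac14\big(\mathcal F(\mu)+\mathcal S+\beta\big)+\frac1\lambda\int|v_\mu|^2\,\mathrm d\mu .
$$

**Theorem 2 (Energy gap).** *Let $\nu$ be $L$-regular, $\lambda=c_dL^{-d-4}$, $\tau\le c_1\lambda$ and $\lambda^{-d}\le N\le\infty$. If $\mathrm{KL}(\mu_0|\nu)<\infty$, then for all $K\ge1$,*
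$$
\mathbb E\Big[\mathcal F(\mu_K^N)\,\mathbf 1_{\{\mathcal F(\mu_0^N)<\lambda^2\}}\Big]\le\frac{2\,\mathrm{KL}(\mu_0|\nu)+4}{\tau K}+b,\qquad b=C_d\Big(LN^{-1+1/d}+\frac{\theta^2L^4\tau^2}\lambda\Big). \tag{7}
$$
*For finite $N$, no local minimizer of $X\mapsto\mathcal F(\mu_X)$ has its energy in $(C_dLN^{-1+1/d},\lambda^2]$.*

In contrast with [5], the basin does not depend on the initial density, which may be rough and may vanish on open sets.

Theorem 2 plays the role of the critical-value gap assumed in [4, Assumption 1]. For the ED with a regular target, a gap for *all* critical points cannot hold, because optimal $N$-point configurations are critical and have arbitrarily small positive energy. The theorem shows that such points do not trap an initial law of finite entropy.

Both theorems pass to the gradient flow $\partial_t\mu_t=\operatorname{div}(\mu_tv_{\mu_t})$. For these targets and initial data, they remove the need for the uniform density bound in [18].

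**Corollary 1.** *Let $\mu_0\in\mathcal P_2(\mathbb R^d)$ have a bounded density. If $\nu=\gamma$, then $\mathcal F(\mu_t)\le3\,\mathrm{KL}(\mu_0|\gamma)/t$. If $\nu$ is $L$-regular and $\mathcal F(\mu_0)<c_d^2L^{-2d-8}$, then $\mathcal F(\mu_t)\le(2\,\mathrm{KL}(\mu_0|\nu)+4)/t$.*

### 4.3 Arbitrary Targets

Since the basin in Theorem 2 is a full sublevel set, the output for one target is a valid input for any nearby target, however irregular that output has become. We can therefore start from $\gamma$, where convergence is global, and move towards an arbitrary target.

Fix a smooth probability density $\chi$ supported in the unit ball, and let $\chi_\varepsilon=\varepsilon^{-d}\chi(\cdot/\varepsilon)$. Let $\Pi_\varepsilon$ be the projection onto the centered ball of radius $R_\varepsilon=\sqrt{1+\log(1/\varepsilon)}$. For $\varepsilon\in(0,1]$, define
$$
\nu^\varepsilon=\varepsilon\gamma+(1-\varepsilon)\,\chi_\varepsilon*(\Pi_\varepsilon)_\#\nu .
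$$

> **WCCCP with continuation.** Let $a=\frac14(d+4)^{-3}$ and $\varepsilon_n=(n_0/n)^a$. In stage $n=n_0,n_0+1,\dots$, perform $n^6$ steps of (2) with step size $n^{-2}$ and target $\nu_n=\nu^{\varepsilon_n}$.

The schedule does not depend on $\nu$.

**Theorem 3 (Every target).** *There is $n_d$, depending only on $d$ and $\chi$, with the following property. Let $\nu\in\mathcal P_2(\mathbb R^d)$ be arbitrary, let $\theta\in[0,1]$, and let $n_0$ be an integer with $n_0\ge n_d+\mathrm{KL}(\mu_0|\gamma)$. Every iterate $\mu_k$ of a stage $n>n_0$ satisfies*
$$
\mathcal F_\nu(\mu_k)\le\frac{C_d}n+2\varepsilon_n\Big(1+\sqrt d+\int|y|\,\mathrm d\nu\Big)+2\int\big(|y|-R_{\varepsilon_n}\big)_+\mathrm d\nu(y). \tag{8}
$$
*In particular, $\mathcal F_\nu(\mu_k)\to0$. If $\int e^{t|y|^2}\mathrm d\nu<\infty$ for some $t\in(0,1]$, then $\mathcal F_\nu(\mu_k)=O(k^{-at/7})$.*

*With probability tending to one as $N\to\infty$, the particle iterates $\mu_k^N$ satisfy (8) simultaneously in all stages $n_0<n\le N^{1/(4d)}$.*

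In fixed dimension, any sub-Gaussian target, such as an empirical measure, is thus approximated with numbers of particles and iterations that are polynomial in the inverse accuracy. For smooth targets, finitely many stages suffice and the exponents are much better.

**Theorem 4.** *Let $\nu$ have a smooth positive density proportional to $\gamma$ outside a compact set. Let $\mathrm{KL}(\mu_0|\gamma)<\infty$ and $\theta=0$. There are $M,K_0,\tau,C'$, independent of $N$, with the following property. Perform $K_0$ steps with each target $(1-\frac jM)\gamma+\frac jM\nu$, for $j=0,\dots,M-1$, and use the target $\nu$ afterwards. Then*
$$
\mathcal F_\nu(\mu_k^N)\le C'\big(k^{-1}+N^{-1+1/d}\big)\qquad\text{for all }k\ge2MK_0 .
$$
*This holds for $N=\infty$, and with probability tending to one as $N\to\infty$.*

## 5 Conclusion

We showed that deterministic transport of equally weighted particles minimizes the Energy Distance globally in every dimension. It does so directly for the Gaussian target, and with continuation for all other targets. The argument replaces the PL inequality, which fails globally, by a lower bound on the Jacobian of one iteration. Natural next questions are which targets require continuation, and whether the particles reach the optimal order $N^{-1-1/d}$.

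## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

[3] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

[4] C. Bonet, P.-C. Aubin-Frankowski, Y. Mroueh. Difference of convex programming in the Wasserstein space with applications to MMD optimization. arXiv:2606.27767, 2026.

[5] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

[6] G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313, 2024.

[7] A. Desai, J. Liu, S. Roplekar, M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007, 2026.

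[8] R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. 2026.

[9] A. Galashov, V. De Bortoli, A. Gretton. Deep MMD gradient flow without adversarial training. *ICLR*, 2025.

[10] E. Gladin, P. Dvurechensky, A. Mielke, J.-J. Zhu. Interaction-force transport gradient flows. *NeurIPS*, 2024.

[11] J. Hertrich, C. Wald, F. Altekrüger, P. Hagemann. Generative sliced MMD flows with Riesz kernels. *ICLR*, 2024.

[12] E. Hess-Childs, M. Rosenzweig, S. Serfaty. A sharp commutator estimate for all Riesz modulated energies. Preprint.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[14] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

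[15] H. P. H. Luu et al. Non-geodesically-convex optimization in the Wasserstein space. *NeurIPS*, 2024.

[16] S. Mak, V. R. Joseph. Support points. *Annals of Statistics*, 2018.

[17] D. Matthes, R. J. McCann, G. Savaré. A family of nonlinear fourth order equations of gradient flow type. *Communications in Partial Differential Equations*, 2009.

[18] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

[19] D. Sejdinovic, B. Sriperumbudur, A. Gretton, K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics*, 2013.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

# Appendix

Appendix A discusses limitations. Appendix B contains all the proofs.

## A Limitations

For general targets, we prove global convergence with continuation and only local convergence without it. The exponent $a$ in Theorem 3 is small, and the schedule is not meant to be practical. Only Theorem 1 has polynomial dependence on $d$. The particle error $N^{-1+1/d}$ is slightly worse than the error $N^{-1}$ of independent samples from the target.

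We assume that $\nabla V_\nu$ and the step (2) are computed exactly. For $\theta>0$ and a fixed step size, our bounds have a bias of order $\tau^2$. The undamped scheme run in the experiments of [4] corresponds to $\theta=1$ and $\tau=\infty$, and only our statements on local minimizers apply to it. We do not treat the Gaussian kernel.

## B Proofs

### B.1 Preliminary Lemmas

Let $B(z)=g(z)(I-\bar z\bar z^\top)$ be the Hessian of $|z|$. Set
$$
B_\nu=B*\nu=\nabla^2V_\nu,\qquad B_\eta(z)=\phi(z)(I-\bar z\bar z^\top),\qquad\psi(z)=c_0\int_\eta^\infty(1-G_r(z))\,\mathrm dr .
$$
For $z\neq0$ we have $0\preceq B_\eta\preceq B$. Let $Z\sim\gamma$. A change of variables gives $\nabla\psi(z)=\phi(z)z=\mathbb P(|Z_1|\le|z|/\eta)\,\bar z$. Therefore, for all $z$ including $0$,
$$
|\bar z-\nabla\psi|\le G_\eta,\qquad\nabla^2\psi=B_\eta+\frac{c_0}\eta G_\eta\,\bar z\bar z^\top,\qquad\operatorname{tr}\nabla^2\psi=(d-1)\phi+\frac{c_0}\eta G_\eta,\qquad\frac{c_0}\eta G_\eta\le\phi. \tag{9}
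$$
In this subsection $\nu$ is $L$-regular and $0<\eta\le\sqrt d$. Note that $|w|\le L$ and $\|\nabla^2U\|\le2L$. Also $V_\nu\in C^3$, since $B\in L^1+L^\infty$ and $\nu,\nabla\nu\in L^1\cap L^\infty$.

**Lemma 1.** *The following bounds hold on $\mathbb R^d$:*
$$
G_r*\nu\le\eta\beta\ \text{ for }r\le2\eta,\qquad(g-\phi)*\nu\le3\beta,\qquad\|B_\nu\|\le g*\nu\le4L/\sqrt d .
$$
*Moreover, $\|B_\nu\|_F$, $|B_\nu\nabla U|$ and $\|\partial_eB_\nu\|_*$, for any unit vector $e$, are at most $\kappa:=CL^2$.*

*Proof.* We have $G_r*\gamma\le G_r*\gamma(0)=(1+r^{-2})^{-d/2}$, which gives the first bound. Next, $g-\phi=c_0\int_0^\eta r^{-2}G_r\,\mathrm dr$, and
$$
(d-1)(1+u^2)^{-d/2}\le-\frac{\mathrm d}{\mathrm du}\big[u^{-1}(1+u^2)^{1-d/2}\big].
$$
Substituting $u=1/r$, we get
$$
(g-\phi)*\nu\le L\int_{1/\eta}^\infty(1+u^2)^{-d/2}\,\mathrm du\le\frac{1+\eta^2}{d-1}\cdot\frac L\eta(1+\eta^{-2})^{-d/2}\le3\beta .
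$$
Taking $\eta=\sqrt d$ and using $\phi\le1/\eta$ gives $g*\nu\le4L/\sqrt d$. Hence $\|B_\nu\|_F\le4L$.

For $d\ge3$, the derivative
$$
\partial_eB=-|z|^{-2}\big[(\bar z\cdot e)(I-3\bar z\bar z^\top)+e\bar z^\top+\bar ze^\top\big]
$$
is locally integrable, with trace norm at most $(d+3)|z|^{-2}$. Since $|z|^{-2}$ is a mixture of the $G_r$, we have $|\cdot|^{-2}*\gamma\le\mathbb E|Z|^{-2}=1/(d-2)$. Thus $\|\partial_eB_\nu\|_*\le6L$. For $d=2$, we use instead $\partial_eB_\nu=B*\partial_e\nu$ and $|\nabla\nu|\le L(|x|+L)\gamma$.

Finally, $B(z)z=0$ and $y\nu(y)=-\nabla\nu(y)-w(y)\nu(y)$. It follows that
$$
B_\nu(x)x=\int B(x-y)y\,\mathrm d\nu(y)=-\nabla\operatorname{tr}B_\nu(x)-B*(w\nu)(x).
$$
The previous bounds then give $|B_\nu\nabla U|\le CL^2$. ∎

**Lemma 2.** *Let $\alpha\ge0$ have mass at most one, and let $\mathcal D=\phi[\alpha-\nu]$. Then*
$$
G_\eta[\alpha+\nu]\le8\eta(\mathcal D+\beta). \tag{10}
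$$
*If moreover $\lambda\le\sqrt d/(16L)$ and $\phi*\alpha\le2/\lambda$ holds $\alpha$-almost everywhere, then*
$$
\int\|B_\eta*\alpha-B_\nu\|_F^2\,\mathrm d\alpha\le\frac{Cd}\lambda(\mathcal D+\beta). \tag{11}
$$

*Proof.* For $r\in[\eta,2\eta]$, we have $G_\eta\le G_r$, and $G_r$ is positive definite. Hence
$$
G_\eta[\alpha+\nu]\le2G_r[\alpha-\nu]+8G_r[\nu]\le2G_r[\alpha-\nu]+8\eta\beta .
$$
Averaging against the probability density $2\eta r^{-2}$ on $[\eta,2\eta]$ proves (10).

By (9),
$$
B_\eta*\alpha-B_\nu=\nabla^2\psi*(\alpha-\nu)-\frac{c_0}\eta(G_\eta\bar z\bar z^\top)*(\alpha-\nu)-(B-B_\eta)*\nu .
$$
The third term has operator norm at most $\min(3\beta,1/\lambda)$, so its squared Frobenius norm is at most $3d\beta/\lambda$. The second has Frobenius norm at most $\frac{c_0}\eta G_\eta*(\alpha+\nu)$, which is at most $\phi*(\alpha+\nu)\le3/\lambda$ $\alpha$-almost everywhere. By (10), the integral of its square is at most $24(\mathcal D+\beta)/\lambda$.

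We bound the first term by duality. Let $A$ be a field of symmetric matrices with $\int\|A\|_F^2\,\mathrm d\alpha=1$. We have
$$
\nabla^2\psi(z)=c_0\int_\eta^\infty\mathbb E\big[ZZ^\top e^{iZ\cdot z/r}\big]\frac{\mathrm dr}{r^2},\qquad\phi(z)=c_0\int_\eta^\infty\mathbb E\big[e^{iZ\cdot z/r}\big]\frac{\mathrm dr}{r^2}.
$$
By the Cauchy–Schwarz inequality in $(r,Z)$, the square of $\int\langle A,\nabla^2\psi*(\alpha-\nu)\rangle\,\mathrm d\alpha$ is at most
$$
\mathcal D\cdot c_0\int_\eta^\infty\iint\mathbb E\big[(Z^\top A(x)Z)(Z^\top A(y)Z)\,e^{iZ\cdot(x-y)/r}\big]\,\mathrm d\alpha(x)\mathrm d\alpha(y)\,\frac{\mathrm dr}{r^2}. \tag{12}
$$
For any polynomial $P$, $\mathbb E[P(Z)e^{iZ\cdot\zeta}]=e^{-|\zeta|^2/2}\,\mathbb E P(Z+i\zeta)$. Since $\mathbb E(Z^\top AZ)^2=(\operatorname{tr}A)^2+2\|A\|_F^2$, we also have
$$
\mathbb E\big|(Z+i\zeta)^\top A(Z+i\zeta)\big|^2\le C(d+|\zeta|^4)\|A\|_F^2 .
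$$
The expectation in (12) is therefore at most $Cd\,G_{2r}(x-y)\|A(x)\|_F\|A(y)\|_F$ in modulus. As $c_0\int_\eta^\infty r^{-2}G_{2r}\,\mathrm dr\le2\phi$, the quantity (12) is at most
$$
Cd\,\mathcal D\int\|A\|_F^2\,(\phi*\alpha)\,\mathrm d\alpha\le Cd\,\mathcal D/\lambda .\qquad∎
$$

### B.2 Proof of Proposition 1

By Lemma 1, $0\preceq\tau B_\nu\preceq\frac14I$.

*Item 1.* The map $\mathrm{Id}+\theta\tau\nabla V_\nu$ is a diffeomorphism of $\mathbb R^d$, and the right side of (2) is strongly monotone in $x$. Hence $T$ is well defined and injective. The displacement $\Delta=T(x)-x$ solves
$$
\Delta=-\tau v_\mu(x)-\theta\tau\int_0^1B_\nu(x+t\Delta)\Delta\,\mathrm dt. \tag{13}
$$
It follows that $|\Delta|\le\tau|v_\mu|$ and $v_\mu\cdot\Delta\le-\frac45\tau|v_\mu|^2$. For any map $T'\in L^2(\mu)$, the inequality $|z'|\ge|z|+\bar z\cdot(z'-z)$ and Taylor's formula for $V_\nu$ give
$$
\mathcal F(T'_\#\mu)\le\mathcal F(\mu)+\int v_\mu\cdot(T'-\mathrm{Id})\,\mathrm d\mu+\frac{2L}{\sqrt d}\int|T'-\mathrm{Id}|^2\,\mathrm d\mu. \tag{14}
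$$
Taking $T'=T$ proves (3).

*Item 2.* Let $\Psi^\pm$ be the gradient of $X\mapsto\tau N\mathcal F^\pm(\mu_X)$. Then $\Phi=(\Psi^+)^{-1}\circ\Psi^-$ on $\Omega$. Both functions are strongly convex. The first is $C^2$ everywhere and the second is $C^2$ on $\Omega$. Thus $\Phi$ is injective with positive Jacobian determinant. It preserves $\Omega$ because $T$ is injective.

*Item 3.* We argue by induction, the case $k=0$ being the law of large numbers. The maps $T$ are injective, so $\mu_k$ has no atoms. Suppose that $\mu_k^N\to\mu_k$ in $W_1$. If $x_N\to x$, then $\nabla V_{\mu_k^N}(x_N)\to\nabla V_{\mu_k}(x)$, since $z\mapsto\bar z$ is bounded and continuous away from $0$. Hence the corresponding maps satisfy $T^N(x_N)\to T(x)$. The extended continuous mapping theorem gives $\mu^N_{k+1}\to\mu_{k+1}$ weakly. Since $|T^N-\mathrm{Id}|\le2\tau$, first moments remain uniformly integrable, and the convergence holds in $W_1$. ∎

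### B.3 Proof of Proposition 2

Write $v=v_\mu$, $\sigma=\mu-\nu$, $\phi_{ij}=\phi(x_i-x_j)$ and $\beta'=\beta+\frac1{\eta N}$. By Lemma 1, $g*\nu\le\frac1{4\lambda}$.

**Step 1: truncating the Hessian.** Consider symmetric weights $\omega_{ij}\in[0,1]$, $i\ne j$, such that
$$
t_i:=\frac1N\sum_{j\ne i}\omega_{ij}\phi_{ij}\le\frac1\lambda\qquad\text{for all }i,
$$
and choose them so as to maximize $\sum\omega_{ij}$. Call the index $i$ *saturated* if $t_i=1/\lambda$, and *free* otherwise. By maximality, $\omega_{ij}=1$ whenever $i$ and $j$ are both free.

Let $\alpha$ and $\alpha'$ be the parts of $\mu$ carried by the free and the saturated particles. Set $q=\alpha'(\mathbb R^d)$ and $\mathcal D=\phi[\alpha-\nu]$. At a free particle,
$$
\phi*\alpha(x_i)\le t_i+\frac1{\eta N}\le\frac2\lambda,
$$
so (11) applies. Define the $Nd\times Nd$ matrices
$$
\mathbf M=\frac1N\sum_{i<j}\omega_{ij}\,(e_i-e_j)(e_i-e_j)^\top\otimes B_\eta(x_i-x_j),\qquad\mathbf B=\operatorname{diag}\big(B_\nu(x_i)\big),\qquad\mathbf H=\mathbf M-\mathbf B .
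$$
We have $0\le y^\top\mathbf My\le2\sum_it_i|y_i|^2$, so $\|\mathbf H\|\le2/\lambda$. The Hessian of the interaction term is given by the formula for $\mathbf M$ with $B$ in place of $\omega_{ij}B_\eta$. Consequently
$$
\nabla\Psi^-(X)\succeq I+\theta\tau\mathbf B+\tau\mathbf H\succ0. \tag{15}
$$

**Step 2: the first-order term.** Symmetrizing in $(x,y)$ gives $\int x\cdot v\,\mathrm d\sigma=\mathcal F(\mu)$. Since $\operatorname{div}\bar z=(d-1)g$, integration by parts gives
$$
\int\nabla U\cdot v\,\mathrm d\nu=(d-1)\big(g[\nu]-g[\mu,\nu]\big).
$$
Therefore
$$
\mathcal A:=\frac{\operatorname{tr}\mathbf H}N+\int\nabla U\cdot v\,\mathrm d\mu=\mathcal F(\mu)+\int w\cdot v\,\mathrm d\sigma+(d-1)\Big(\frac1N\sum_it_i-2g[\mu,\nu]+g[\nu]\Big).
$$
By Step 1 and Lemma 1,
$$
\frac1N\sum_it_i\ge\phi[\alpha]-\frac1{\eta N}+\frac q\lambda,\qquad g[\mu,\nu]\le\phi[\alpha,\nu]+3\beta+\frac q{4\lambda},\qquad g[\nu]\ge\phi[\nu].
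$$
The last parenthesis in $\mathcal A$ is thus at least $\mathcal D+\frac q{2\lambda}-6\beta'$, and
$$
\mathcal A\ge\mathcal F(\mu)+\int w\cdot v\,\mathrm d\sigma+\frac d4\,\mathcal S-6d\beta'. \tag{16}
$$

**Step 3: the second-order term.** We claim that
$$
\frac1N\|\mathbf H\|_F^2\le\frac{Cd}\lambda(\mathcal S+\beta'). \tag{17}
$$
The off-diagonal blocks contribute at most
$$
\frac d{N^3}\sum_{i\ne j}\omega_{ij}^2\phi_{ij}^2\le\frac d{\eta N^2}\sum_it_i\le\frac d{\lambda\eta N}.
$$
Each diagonal block has operator norm at most $1/\lambda$, so the saturated ones contribute at most $dq/\lambda^2$. For a free index $i$,
$$
\mathbf H_{ii}=(B_\eta*\alpha-B_\nu)(x_i)-\frac1NB_\eta(0)+\Gamma_i,\qquad\Gamma_i=\frac1N\sum_{j\text{ saturated}}\omega_{ij}B_\eta(x_i-x_j).
$$
The first term is controlled by (11). The second has squared Frobenius norm at most $d/(\eta N)^2\le d/(\lambda\eta N)$. For the third, $\|\Gamma_i\|\le1/\lambda$, and the symmetry of the weights gives
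$$
\frac1N\sum_{i\text{ free}}\|\Gamma_i\|\le\frac1N\sum_{j\text{ saturated}}t_j=\frac q\lambda .
$$
It therefore contributes at most $Cdq/\lambda^2$. This proves (17).

**Step 4: the determinant.** Let $P\succeq0$ and $Q$ be symmetric with $\|Q\|\le\frac12$. Applying $\log(1+t)\ge t-t^2$ to the eigenvalues of $(I+P)^{-1/2}Q(I+P)^{-1/2}$ gives
$$
\log\det(I+P+Q)\ge\log\det(I+P)+\operatorname{tr}Q-\|P\|_F\|Q\|_F-\|Q\|_F^2 .
$$
We take $P=\theta\tau\mathbf B$ and $Q=\tau\mathbf H$. Using (15), $\|\mathbf B\|_F^2\le N\kappa^2$, $\tau\le c_1\lambda$ and Young's inequality, we get
$$
\frac1N\log\frac{\det\nabla\Psi^-(X)}{\det(I+\theta\tau\mathbf B)}\ge\tau\,\frac{\operatorname{tr}\mathbf H}N-2c_1\tau\lambda\,\frac{\|\mathbf H\|_F^2}N-\frac{\theta^2\kappa^2\tau^3}{4c_1\lambda}. \tag{18}
$$
By (17), we can fix a universal $c_1$ such that the middle term is at most $\frac{\tau d}8(\mathcal S+\beta')$ in absolute value.

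Let $\tilde U=U+\log\det(I+\theta\tau B_\nu)$. Then $J(X)$ equals the left side of (18) minus $\int(\tilde U\circ T-\tilde U)\,\mathrm d\mu$. By Lemma 1, $\tilde U-U$ is $\theta\tau\kappa$-Lipschitz, and for $t\in[0,1]$,
$$
\tau|B_\nu(x+t\Delta)\nabla U(x)|\le\tau\kappa+L|\Delta| .
$$
Combining these bounds with Taylor's formula for $U$ and with (13),
$$
\begin{aligned}
\tilde U\circ T-\tilde U&\le-\tau\nabla U\cdot v+2\theta\kappa\tau^2|v|+2L\tau^2|v|^2\\
&\le-\tau\nabla U\cdot v+2L\lambda\tau|v|^2+\theta^2\kappa^2\tau^3/\lambda .
\end{aligned}
$$
Together with (16) and (18), this proves (6). ∎

### B.4 Proof of Theorem 1

Write $\mathrm{KL}_0=\mathrm{KL}(\mu_0|\gamma)$, and let $N<\infty$. We apply Proposition 2 with
$$
L=1,\qquad\lambda=\sqrt d/16,\qquad\eta=\tfrac12(N^{2/d}-1)^{-1/2},
$$
so that $\beta=1/(\eta N)$. The inequalities $t\le e^t-1\le e^t\min(1,t)$ give $\eta\le\sqrt d$ and $1/\eta\le N^{1/d}\sqrt{8l_N/d}$. In particular $\eta N\ge\sqrt{d/8}\ge\lambda$.

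Set $b_0=40\sqrt{d\,l_N}\,N^{-1+1/d}+C\theta^2\tau^2/\sqrt d$. By (6) and (3),
$$
J(X)\ge\tau\big(\mathcal F(\mu_X)-b_0\big)-\frac{\sqrt d}4\big(\mathcal F(\mu_X)-\mathcal F(\mu_{\Phi(X)})\big). \tag{19}
$$
We sum along the trajectory, using (4) and the monotonicity of $\mathcal F$. This gives
$$
\tau K\big(\mathcal F(\mu_K^N)-b_0\big)\le\ell_0-\ell_K+\frac{\sqrt d}4\,\mathcal F(\mu_0^N). \tag{20}
$$
Talagrand's inequality [20] states that $W_2^2(\mu_0,\gamma)\le2\,\mathrm{KL}_0$. Applying (14) at $\mu=\gamma$ with the optimal map to $\mu_0$, we obtain
$$
\frac{\sqrt d}4\,\mathcal F(\mu_0)\le\mathrm{KL}_0. \tag{21}
$$
Moreover,
$$
\mathbb E\,\mathcal F(\mu_0^N)-\mathcal F(\mu_0)=\frac1{2N}\iint|x-y|\,\mathrm d\mu_0\,\mathrm d\mu_0\le\frac{\sqrt{2d}+2\sqrt{2\,\mathrm{KL}_0}}{2N}.
$$
The right side of (20) therefore has expectation at most
$$
2\,\mathrm{KL}_0+\frac1N+\frac{\sqrt2\,(2d+\mathrm{KL}_0)}{8N}\le3\,\mathrm{KL}_0+\frac dN .
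$$
This proves the bound for finite $N$. The case $N=\infty$ follows from Proposition 1 and Fatou's lemma.

Now let $X$ be a local minimizer. If $x_i=x_j$ for some $j\ne i$, the changes of energy caused by moving $x_i$ by $te$ and by $-te$ sum to at most $-2t/N^2+O(t^2)$. Hence $X\in\Omega$. Taking $\theta=0$, we have $\Phi(X)=X$ and
$$
0\prec\nabla\Phi(X)=I-\tau N\nabla_X^2\mathcal F(\mu_X)\preceq I .
$$
Thus $J(X)\le0$, and (19) gives $\mathcal F(\mu_X)\le b_0$.

Finally, for any $X$ and any $r\le((4N)^{2/d}-1)^{-1/2}$,
$$
G_r[\mu_X-\gamma]\ge\frac1N-2(1+r^{-2})^{-d/2}\ge\frac1{2N}.
$$
This range of $r$ has length at least $cN^{-1/d}\sqrt{d/l_N}$, so (1) gives the lower bound. ∎

### B.5 Proof of Proposition 3

We first prove an estimate that involves no splitting.

**Lemma 3.** *Let $\nu$ be $L$-regular, $\mu\in\mathcal P_2(\mathbb R^d)$, $\sigma=\mu-\nu$ and $\mathcal E=\mathcal F(\mu)+\phi[\sigma]+\beta$. For $1\le R\le1/\eta$,*
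$$
\Big|\int w\cdot v_\mu\,\mathrm d\sigma\Big|\le\frac{C_dL}R\,\mathcal E+C_dLR^{d+2}\Big(\int|v_\mu|^2\mathrm d\mu+\big(\eta+\sqrt{\mathcal F(\mu)}\big)\mathcal E\Big).
$$

*Proof.* Let $s=(d+1)/2$ and $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}\,\mathrm d\sigma$. Set $m_\eta(\xi)=c_0\int_\eta^\infty r^d\gamma(r\xi)\,\mathrm dr$. Then $m_\eta\le m_0$, and $m_0$ is a constant multiple of $|\xi|^{-2s}$. By (1), (9) and (10),
$$
\begin{gathered}
\int|\hat\sigma|^2m_0=2\mathcal F(\mu),\qquad\int|\hat\sigma|^2(m_0-m_\eta)\le\eta\,G_\eta[\mu+\nu]\le8\eta^2\mathcal E,\\
\int|\xi|^2|\hat\sigma|^2m_\eta=(\operatorname{tr}\nabla^2\psi)[\sigma]\le(d+7)\,\mathcal E.
\end{gathered} \tag{22}
$$
In particular, $\int_{|\xi|>R}|\hat\sigma|^2m_0\le C_dR^{-2}\mathcal E$.

For $h(x)=\int e^{i\xi\cdot x}\check h(\xi)\,\mathrm d\xi$, define $\|h\|_{\mathcal B}=\|\check h\|_{L^1}+\||\xi|^s\check h\|_{L^2}$. The bound $|\xi|^s\le2^s(|\xi-\zeta|^s+|\zeta|^s)$ and Young's convolution inequality give $\|h_1h_2\|_{\mathcal B}\le C_d\|h_1\|_{\mathcal B}\|h_2\|_{\mathcal B}$. Also $\|w\|_{\mathcal B}\le C_d\|w\|_{H^{d+1}}\le C_dL$. We apply the Cauchy–Schwarz inequality to $\int h\,\mathrm d\sigma=\int\check h(\xi)\hat\sigma(-\xi)\,\mathrm d\xi$, first directly and then after splitting at $|\xi|=R$:
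$$
\Big|\int h\,\mathrm d\sigma\Big|\le C_d\|h\|_{\mathcal B}\sqrt{\mathcal F(\mu)},\qquad\Big|\int h\,\mathrm d\sigma\Big|\le C_d\big(R^s\|h\|_{L^2}+R^{-1}\|h\|_{\mathcal B}\big)\sqrt{\mathcal E}. \tag{23}
$$

Let $u=-\nabla\psi*\sigma$, so that $\check u=i\xi\hat\sigma m_\eta$. By (22),
$$
\|\check u\|_{L^1}^2\le\int(1+|\xi|^2)|\hat\sigma|^2m_\eta\int\frac{|\xi|^2m_0}{1+|\xi|^2}\le C_d\mathcal E,\qquad\||\xi|^s\check u\|_{L^2}^2\le C_d\int|\xi|^2|\hat\sigma|^2m_\eta\le C_d\mathcal E .
$$
Thus $\|u\|_{\mathcal B}\le C_d\sqrt{\mathcal E}$. By (9), $|v_\mu-u|\le G_\eta*(\mu+\nu)\le2$, so (10) gives
$$
\int|v_\mu-u|\,\mathrm d(\mu+\nu)\le8\eta\,\mathcal E,\qquad\int|v_\mu-u|^2\,\mathrm d\mu\le16\eta\,\mathcal E. \tag{24}
$$
The first bound in (23), applied to $h=|u|^2$, transfers the gradient norm from $\mu$ to $\nu$:
$$
\int|u|^2\mathrm d\nu=\int|u|^2\mathrm d\mu-\int|u|^2\mathrm d\sigma\le2\int|v_\mu|^2\mathrm d\mu+C_d\big(\eta+\sqrt{\mathcal F(\mu)}\big)\mathcal E .
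$$
Since $|w|^2\le L^2\nu$, the second bound in (23), applied to $h=w\cdot u$, gives
$$
\Big|\int w\cdot u\,\mathrm d\sigma\Big|\le C_dLR^s\Big(\mathcal E\int|u|^2\mathrm d\nu\Big)^{1/2}+\frac{C_dL}R\mathcal E\le\frac{C_dL}R\mathcal E+C_dLR^{d+2}\int|u|^2\mathrm d\nu .
$$
By (24), replacing $u$ with $v_\mu$ on the left costs at most $8L\eta\,\mathcal E\le8L\mathcal E/R$. ∎

We now prove Proposition 3. Let $q=\alpha'(\mathbb R^d)$ and $\mathcal E'=\mathcal F(\mu)+\mathcal S+\beta$. The left side of the claimed inequality is at most $4L$, so we may assume $\mathcal E'\le16L$. Then $q\le\lambda\mathcal E'\le16L\lambda$.

Let $\tilde\mu=\alpha+\alpha'*\gamma$. The triangle inequality, the bound $\mathcal F\le W_1$ and Lemma 1 give
$$
\mathcal F(\tilde\mu)\le2\mathcal F(\mu)+2\sqrt d\,q^2,\qquad\phi[\tilde\mu-\nu]\le2\phi[\alpha-\nu]+8q^2 .
$$
Hence the quantity $\mathcal E$ of Lemma 3 for $\tilde\mu$ is at most $C_d\mathcal E'$, and $\sqrt{\mathcal F(\tilde\mu)}\le C_dL\lambda$.

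The total variation norm of $\tilde\mu-\mu$ is at most $2q$, so $|v_{\tilde\mu}-v_\mu|\le2q$. Replacing $\mu$ with $\tilde\mu$ therefore changes $\int w\cdot v_\mu\,\mathrm d(\mu-\nu)$ by at most $8Lq$, and changes $\int|v_\mu|^2\mathrm d\mu$ by at most $16q$.

We apply Lemma 3 to $\tilde\mu$ with $R=C_d'L$, where $C'_d$ is large enough to make the first term at most $\mathcal E'/8$. This choice satisfies $R\le1/\lambda\le1/\eta$ once $c_d\le1/C'_d$. We obtain
$$
\Big|\int w\cdot v_\mu\,\mathrm d(\mu-\nu)\Big|\le\frac{\mathcal E'}8+C_dL^{d+3}\Big(\int|v_\mu|^2\mathrm d\mu+L\lambda\,\mathcal E'\Big).
$$
Since $\lambda=c_dL^{-d-4}$, the claim follows for $c_d$ small enough. ∎

### B.6 Proof of Theorem 2

Let $N<\infty$ and $\eta=N^{-1/d}$. Then $\lambda/N\le\eta\le\lambda$ and $\beta\le2^dLN^{-1+1/d}$. We insert Proposition 3 into (6), and use $d/8\ge1/4$, $2L\lambda\le1/\lambda$ and (3). Whenever $X\in\Omega$ and $\mathcal F(\mu_X)\le\lambda^2$, this gives
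$$
J(X)\ge\frac\tau2\big(\mathcal F(\mu_X)-b\big)-\frac4\lambda\big(\mathcal F(\mu_X)-\mathcal F(\mu_{\Phi(X)})\big).
$$
The statement on local minimizers follows as in B.4.

By (3), the sublevel set $\{\mathcal F\le\lambda^2\}$ is invariant. Also $4\lambda\le1$. Summing from step $k$ to step $k+K$, we obtain the pathwise bound
$$
\frac{\tau K}2\big(\mathcal F(\mu_{k+K}^N)-b\big)\le\ell_k+1-\ell_{k+K}\qquad\text{whenever }\mathcal F(\mu_k^N)\le\lambda^2. \tag{25}
$$
By (4), $\mathbb E(\ell_0)_++\mathbb E(\ell_K)_-\le\mathrm{KL}(\mu_0|\nu)+2/N$. Taking $k=0$ in (25) proves (7) for finite $N$. The case $N=\infty$ follows from Proposition 1 and Fatou's lemma. ∎

Two observations will be used for continuation.

- The bound (25) only requires $X_k$ to have a density. The particles need not be independent.
- We may enlarge $C_d$ so that $b\ge2b_0$. For the target $\gamma$, (20) then implies (25) *without* the energy condition, with the constant $1$ replaced by $\frac{\sqrt d}4\mathcal F_\gamma(\mu_k^N)$.

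### B.7 Proof of Corollary 1

We use [18, Theorem 1.2]. For bounded initial and target densities with finite first moment, it provides a unique global solution. On every interval $[0,t_*]$, its density is bounded and its velocity is continuous and uniformly Lipschitz in space. Hence $\mu_t=(Y_t)_\#\mu_0$, where $Y_t$ is the flow of $-v_{\mu_t}$ [1, Section 8.1]. Moreover $g*\mu_t$ is bounded on $[0,t_*]\times\mathbb R^d$.

Take $\theta=0$ and $\tau=t_*/K$. Let $Y^k$ be the composition of the first $k$ maps (2), and let $e_k=\|Y^k-Y_{k\tau}\|_\infty$. The inequality $|\bar y-\bar z|\le2|y-z|/|z|$ gives, for $t\in[k\tau,(k+1)\tau]$,
$$
\|v_{\mu_k}\circ Y^k-v_{\mu_t}\circ Y_t\|_\infty\le\big(\|g*\nu\|_\infty+4\|g*\mu_t\|_\infty\big)(e_k+2\tau).
$$
By the discrete Grönwall lemma, $e_K=O(\tau)$. So the $K$-th iterate converges to $\mu_{t_*}$ in $W_1$ as $K\to\infty$. It remains to pass to the limit in Theorems 1 and 2 with $N=\infty$. ∎

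### B.8 Proof of Theorem 3

The mollifier $\chi$ is fixed, and the constants $C_d$ may depend on it.

**Step 1: the path of targets.** Let $\varrho_\varepsilon=\chi_\varepsilon*(\Pi_\varepsilon)_\#\nu$ and $h=\nu^\varepsilon/\gamma=\varepsilon+(1-\varepsilon)\varrho_\varepsilon/\gamma$. Then $h\ge\varepsilon$, with equality outside the ball of radius $R_\varepsilon+1\le2/\varepsilon$.

On this ball, $1/\gamma\le C_de^{R_\varepsilon^2}\le C_d/\varepsilon$. For $j\le d+2$, the derivatives of order $j$ of $1/\gamma$ and of $\varrho_\varepsilon$ are bounded there by $C_d\varepsilon^{-j-1}$ and $C_d\varepsilon^{-d-j}$ respectively. Those of $h$ are thus bounded by $C_d\varepsilon^{-d-j-1}$. For $j\ge1$, those of $\log h$ are bounded by $C_d\varepsilon^{-j(d+3)}$. Since $w=-\nabla\log h$ vanishes outside the ball,
$$
\nu^\varepsilon\text{ is }C_d\,\varepsilon^{-(d+4)^2}\text{-regular}. \tag{26}
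$$
For $\varepsilon'<\varepsilon$, coupling the components of the mixtures gives
$$
\begin{aligned}
W_1(\nu^\varepsilon,\nu^{\varepsilon'})&\le(\varepsilon-\varepsilon')(\sqrt d+R_{\varepsilon'}+2)+R_{\varepsilon'}-R_\varepsilon\le C_d\,\frac{\varepsilon-\varepsilon'}{\varepsilon'},\\
W_1(\nu^\varepsilon,\nu)&\le\varepsilon\Big(1+\sqrt d+\int|y|\,\mathrm d\nu\Big)+\int(|y|-R_\varepsilon)_+\,\mathrm d\nu.
\end{aligned} \tag{27}
$$
In particular, $W_1(\nu_n,\nu_{n+1})\le C_d/n$.

**Step 2: parameters.** From now on, we take $n_d$ large enough for each of the inequalities below. Let $L_n=(c_dn^{1/4})^{1/(d+4)}\le n^{1/24}$. By (26) and the choice of $a$, the target $\nu_n$ is $L_n$-regular. The corresponding parameter in Theorem 2 is $\lambda_n=n^{-1/4}$, and the step size satisfies $n^{-2}\le c_1\lambda_n$. If $N\ge n^{4d}$, then $N\ge\lambda_n^{-d}$ and
$$
b\le C_d\big(n^{1/24-4}+n^{1/6+1/4-4}\big)\le n^{-3}.
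$$

Let $\ell_n^{\rm in}$ and $\ell_n^{\rm out}$ be the values of $\ell$ at the beginning and at the end of stage $n$, both computed relative to $\nu_n^{\otimes N}$. They are well defined by Proposition 1, whatever the energy of the iterates. Consider the event on which
$$
\ell_{n_0}^{\rm in}+\frac{\sqrt d}4\,\mathcal F_\gamma(\mu_0^N)\le n_0^2\qquad\text{and}\qquad\ell_n^{\rm out}\ge-n\ \text{ for all }n\ge n_0 .
$$
By the law of large numbers and (21), the left side of the first condition converges to a limit that is at most $2\,\mathrm{KL}(\mu_0|\gamma)<n_0^2$. By (4), the second condition fails with probability at most $\sum_{n\ge n_0}e^{-Nn}$. The probability of the event therefore tends to one as $N\to\infty$.

**Step 3: induction.** Let $f_n$ be the value of $\mathcal F_{\nu_n}$ at the end of stage $n$. We claim that on this event, for $n_0\le n\le N^{1/(4d)}$,
$$
\frac{n^4}2\big(f_n-n^{-3}\big)\le n^2-\ell_n^{\rm out}. \tag{28}
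$$
For $n=n_0$ the target is $\gamma$, and (28) follows from the second observation after (25).

Assume (28) for some $n$. Using $\ell_n^{\rm out}\ge-n$ and $f_n\ge0$, we obtain
$$
f_n\le\frac1n,\qquad\ell_n^{\rm out}\le n^2+\frac n2 .
$$
Stage $n+1$ therefore starts with
$$
\mathcal F_{\nu_{n+1}}\le2f_n+2W_1(\nu_n,\nu_{n+1})\le\frac{C_d}{n+1}\le\lambda_{n+1}^2. \tag{29}
$$
Since $\nu_n\le L_nL_{n+1}\nu_{n+1}$, we also have
$$
\ell_{n+1}^{\rm in}+1\le\ell_n^{\rm out}+\log(L_nL_{n+1})+1\le(n+1)^2 .
$$
Now (25) gives (28) for $n+1$.

**Step 4: conclusion.** By (29) and (3), every iterate of a stage $n>n_0$ in the above range satisfies $\mathcal F_{\nu_n}\le C_d/n$. The bound $\mathcal F_\nu\le2\mathcal F_{\nu_n}+2W_1(\nu_n,\nu)$ and (27) then give (8) for the particles.

For each fixed $k$, this bound holds with probability tending to one, while $\mathcal F_\nu(\mu_k^N)\to\mathcal F_\nu(\mu_k)$ almost surely by Proposition 1. Hence (8) holds for $\mu_k$.

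Finally, an iterate of stage $n$ has index $k\le n^7$. If $\int e^{t|y|^2}\mathrm d\nu<\infty$, the last term of (8) is $O(e^{-tR_{\varepsilon_n}^2})=O(\varepsilon_n^t)$. This gives the rate $O(n^{-at})=O(k^{-at/7})$. ∎

### B.9 Proof of Theorem 4

The ratios $1-t+t\nu/\gamma$, for $t\in[0,1]$, are uniformly smooth, uniformly positive, and constant outside a fixed compact set. All the targets $(1-t)\gamma+t\nu$ are therefore $L$-regular for a single $L$. Let $\lambda=c_dL^{-d-4}$ and $\tau=c_1\lambda$. Choose $M$ and then $K_0$ such that
$$
\frac{\mathcal F_\nu(\gamma)}{M^2}\le\frac{\lambda^2}4,\qquad\frac{2Q+5}{\tau K_0}\le\frac{\lambda^2}4,\qquad\text{where }Q=2\,\mathrm{KL}(\mu_0|\gamma)+1+M(2+2\log L).
$$
Let $N$ be large enough that $N\ge\lambda^{-d}$, $\tau K_0b\le1$ and $2\log(MK_0)\le N$. For $k\ge1$, compute $\ell_k$ relative to the target used to produce $X_k$. As in B.8, with probability tending to one,
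$$
\ell_0+\frac{\sqrt d}4\,\mathcal F_\gamma(\mu_0^N)\le2\,\mathrm{KL}(\mu_0|\gamma)+1\qquad\text{and}\qquad\ell_k\ge-1-\frac{2\log k}N\ \text{ for all }k\ge1 .
$$

On this event we apply (25) stage by stage, using its unconditional version in the first stage. Each of the first $M$ stages, together with the following change of target, increases the bound on $\ell^{\rm in}+1$ by at most $2+2\log L$. This bound therefore stays below $Q$.

Since $\ell^{\rm out}\ge-2$, each of these stages ends with energy at most $(2Q+5)/(\tau K_0)\le\lambda^2/4$. Consecutive targets are at distance at most $\lambda/2$ for the norm $\sqrt{\mathcal F}$, so the next stage starts with energy at most $\lambda^2$, as (25) requires.

In the last stage, (25) gives
$$
\mathcal F_\nu(\mu_k^N)\le b+\frac{2\,(Q+1+2N^{-1}\log k)}{\tau\,(k-MK_0)} .
$$
For $k\ge2MK_0$, this is at most $C'(k^{-1}+N^{-1+1/d})$. The case $N=\infty$ follows from Proposition 1. ∎
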